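\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}

\title{A Short Proof of Hidden-State Privacy Amplification\\ for Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods reduce the memory needed to fine-tune large models with differential privacy (DP). Chien, Chen and Li proved a convergent privacy bound for such a method when only the last iterate is released. Because the update has a good Lipschitz constant only with high probability, and only for one pair of points at a time, they construct an auxiliary process and compare it with one training run in total variation and with the other in R\'enyi divergence. We prove their theorem, with the same constants, by a single backward induction. The $(\varepsilon,\delta)$ inequality is its own induction hypothesis, once it is asserted for all nearby starting points and all real $\varepsilon$, including negative values. The proof is self-contained and uses no auxiliary process, no divergence and no composition theorem.
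\end{abstract}

\section{Introduction}

Training a large model with differential privacy \citep{dwork} is expensive, partly because DP-SGD \citep{abadi} clips the gradient of every example. Zeroth-order methods replace these gradients by loss differences along a few random directions, so that only scalars need to be clipped \citep{dpzero,tang}. When such methods are analyzed by composition, every additional step consumes more privacy.

Privacy amplification by iteration (PABI) avoids this growth by keeping the intermediate iterates hidden \citep{feldman,at}. \citet{ccl} brought PABI to zeroth-order optimization. Their algorithm, Noisy-ZOGD, adds Gaussian noise both along the sampled directions and in the whole space. Their main theorem bounds the privacy loss of its last iterate for smooth losses, convex or not.

The obstacle is an order of quantifiers. For each pair of points, most choices of directions give the update a good Lipschitz constant. The usual PABI argument needs each choice of directions to work for all pairs. Chien et al.\ overcome this by coupling the runs on two adjacent datasets with a third process, which starts on one run and is steered towards the other. They bound its chance of missing the target in total variation, bound the cost of steering in R\'enyi divergence, and convert the two estimates into a DP guarantee. We know of no other proof of their theorem.

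We show that the obstacle disappears if one argues backward in time. Fix an output event, and let $f_t(w)$ and $f'_t(w)$ be its probabilities under the two datasets when the algorithm is started from $w$ at time $t$. We bound
\[
f_t(w)-e^{\varepsilon}f'_t(w')
\]
for all nearby $w,w'$ and all $\varepsilon\in\R$. The pair $w,w'$ is fixed before the next directions are drawn, so an estimate for one pair is all that is needed. The expression is linear, so bad directions cost at most their probability. Shifting the Gaussian noise only changes $\varepsilon$, and the induction hypothesis already covers every $\varepsilon$.

\paragraph{Our contributions.}
\begin{itemize}
\item \emph{A Single Induction}: We prove the main theorem of \citet{ccl} in its nonconvex, convex and strongly convex cases directly from the definition of DP. Table~\ref{tab} lists what the induction replaces.
\item \emph{Elementary Ingredients}: No privacy theorem or concentration inequality is imported. The failure probability, with its exact constants, comes from a classical chi-square calculation that we include.
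\end{itemize}
We keep two ideas of Chien et al.: the orthogonal decomposition behind Lemma~\ref{lem:pair}, and the division of a shift between the two kinds of noise. Our two lemmas are proved in Appendices~\ref{app:proj} and~\ref{app:pair}.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.17\linewidth}p{0.42\linewidth}p{0.32\linewidth}}
\toprule
 & \citet{ccl} & This paper\\
\midrule
Objects compared & Three coupled processes & Two fixed starting points\\
Early steps & Wasserstein tracking lemma & Induction step with zero shift\\
Bad directions & Filtration, pathwise induction and coupling inequality for total variation & A probability is at most $1$\\
Cost of shifts & Gaussian R\'enyi divergence, adaptive composition and post-processing & One Gaussian change of variables\\
Conclusion & R\'enyi-to-DP conversion, combined with the total variation bound & Set $t=0$\\
Tail estimate & Beta inequality of \citet{skorski} & Chi-square Chernoff bound\\
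\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

\section{Preliminaries and Problem Formulation}

Two datasets $\mathcal D,\mathcal D'\in\mathcal X^n$ are adjacent if they differ in one entry. A prime on a function means that it is computed from $\mathcal D'$. Norms are Euclidean, $\mathcal B_R\subset\R^d$ is the closed ball of radius $R$ about the origin, and $\Pi$ is the projection onto $\mathcal B_R$, which is $1$-Lipschitz.

\subsection{Differential Privacy}

\begin{definition}
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$\Pr(\mathcal A(\mathcal D)\in S)-e^\varepsilon\,\Pr(\mathcal A(\mathcal D')\in S)\le\delta$
for all adjacent $\mathcal D,\mathcal D'$ and all measurable $S$.
\end{definition}

Let $G$ be a standard Gaussian vector with density $\gamma$, fix a vector $h$, and put $\Lambda=\langle h,G\rangle+\|h\|^2/2$. Then $\gamma(G+h)=e^{-\Lambda}\gamma(G)$ and $\Lambda\sim\mathcal N(\|h\|^2/2,\|h\|^2)$. Hence, for bounded measurable $H$ and $\alpha>1$,
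\begin{equation}\label{eq:gauss}
\E H(G)=\E\big[e^{-\Lambda}H(G+h)\big],
\qquad
\E e^{(\alpha-1)\Lambda}=e^{(\alpha-1)\alpha\|h\|^2/2}.
\end{equation}

\subsection{Zeroth-Order Optimization}

For $\mathcal D=(x_1,\dots,x_n)$, write $\ell_i=\ell(\cdot,x_i)$ and $L=\frac1n\sum_i\ell_i$. A \emph{frame} is a matrix $U\in\R^{d\times K}$ with orthonormal columns $u_1,\dots,u_K$. With step size $\eta>0$, perturbation scale $\xi\ge0$ and clipping level $\Delta>0$, the noiseless update is
\[
\psi_U(w)=w-\frac{\eta}{K}\sum_{k=1}^K\left[\frac1n\sum_{i=1}^n
\mathsf{clip}\left(\frac{\ell_i(w+\xi u_k)-\ell_i(w-\xi u_k)}{2\xi}\right)\right]u_k .
\]
Here $\mathsf{clip}$ truncates to $[-\Delta,\Delta]$, and for $\xi=0$ the quotient means the directional derivative. Each bracket is at most $\Delta$ in absolute value, and changes by at most $2\Delta/n$ when one entry of $\mathcal D$ is replaced. Thus, for every $w$ and $U$,
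\begin{equation}\label{eq:clip}
\|\psi_U(w)-w\|\le\frac{\eta\Delta}{\sqrt K},
\qquad
\psi_U(w)-\psi'_U(w)=Ub\ \text{ for some $b\in\R^K$ with }\ \|b\|\le\frac{2\eta\Delta}{n\sqrt K}.
\end{equation}

\section{Hidden-State DP Analysis by Backward Induction}

\subsection{The Noisy-ZOGD Mechanism}

Fix a noise level $\sigma>0$, weights $\beta_t\in[0,1]$ and a data-independent starting point $w_0$. At each step, Noisy-ZOGD draws a fresh uniformly random frame $U$ and an independent standard Gaussian $G=(G^{(1)},G^{(2)})\in\R^K\times\R^d$. It sets $w_{t+1}=F_t(w_t;U,G)$, where
\begin{equation}\label{eq:alg}
\begin{gathered}
F_t(w;U,G)=\Pi\big[\psi_U(w)+\sigma_{1,t}\,UG^{(1)}+\sigma_{2,t}\,G^{(2)}\big],\\
\sigma_{1,t}^2=\frac{\eta^2\beta_t\sigma^2}{K},\qquad
\sigma_{2,t}^2=\frac{\eta^2(1-\beta_t)\sigma^2}{d}.
\end{gathered}
\end{equation}
Only $w_T$ is released.

\subsection{Privacy of the Last Iterate}

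\begin{theorem}[Hidden-state DP bound; Theorem 3.2 of \citealp{ccl}]\label{thm:main}
Let every $\ell(\cdot,x)$ be $M$-smooth and $\Delta$-Lipschitz, and let
\[
c=\begin{cases}
1+\eta M/K&\text{in general,}\\
1&\text{if the losses are convex and }\eta\le2K/M,\\
1-\eta m/K&\text{if the losses are $m$-strongly convex and }\eta\le K/M.
\end{cases}
\]
For $d\ge2K$, $\alpha>1$ and $\vartheta\ge0$, put $c_2=\eta M\xi$ and
\[
\bar c_1=\sqrt{1-(1-c^2)\frac Kd+\vartheta(1+c^2)\frac Kd},
\qquad
p=2\exp\left(-\frac{3\vartheta^2dK}{12(d-K)+8\vartheta(d-2K)}\right).
\]
Suppose that $\tau\in\{0,\dots,T-1\}$ and $a_t,z_t\ge0$ satisfy
\begin{equation}\label{eq:feas}
z_\tau\ge\min\Big(2R,\frac{2\eta\Delta\tau}{\sqrt K}\Big),\qquad
\bar c_1z_t+c_2\le z_{t+1}+a_t\quad(\tau\le t<T),\qquad z_T=0.
\end{equation}
Define $\delta_f=(T-\tau)p$ and
\[
\rho_\alpha=\sum_{t=\tau}^{T-1}r_t,\qquad
r_t=\frac{\alpha}{2\beta_t\sigma^2}\Big(\frac{2\Delta}{n}\Big)^2+\frac{\alpha a_t^2d}{2\eta^2(1-\beta_t)\sigma^2}.
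\]
Then, for every $\delta_p\in(0,1)$, Noisy-ZOGD is
$\big(\rho_\alpha+\frac{\log(1/\delta_p)}{\alpha-1},\ \delta_p+\delta_f\big)$-DP.
\end{theorem}

The guarantee holds for every feasible choice of $(\tau,\beta_t,a_t)$, and in particular for the minimizing choice, which gives the value $\rho_\alpha^\star$ of Chien et al.\footnote{The recursion in~\eqref{eq:feas} is the one used in their proof. Their displayed statement has equality, with $a_{t+1}$ in place of $a_t$. This is an index slip: taken literally, it leaves $a_T$ free of charge, so that $\tau=T-1$ and $a_{T-1}=0$ would price a run of any length as one step.} We read $0/0$ as $0$ and a positive number divided by $0$ as $\infty$. We may assume $\rho_\alpha<\infty$.

The proof uses one geometric estimate, Lemma~\ref{lem:pair}, which follows from the concentration of a random projection.

\begin{lemma}[Random projection]\label{lem:proj}
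Let $P=UU^\top$ for a uniformly random frame $U$, let $q=K/d\le1/2$, and fix $v\in\R^d$. Each of the events $\|Pv\|^2>(1+\vartheta)q\|v\|^2$ and $\|Pv\|^2<(1-\vartheta)q\|v\|^2$ has probability at most $p/2$.
\end{lemma}

\begin{lemma}[One pair of points]\label{lem:pair}
Under the assumptions of Theorem~\ref{thm:main}, fix $w,w'$. With probability at least $1-p$ over $U$,
\begin{equation}\label{eq:pair}
\|\psi_U(w)-\psi_U(w')\|\le\bar c_1\|w-w'\|+c_2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix adjacent datasets and a measurable set $S$. Let $f_t(w)$ be the probability that the run on $\mathcal D$, started from $w$ at time $t$, ends in $S$. That is,
\[
f_T=\mathbf 1_S,\qquad f_t(w)=\E f_{t+1}\big(F_t(w;U,G)\big).
\]
Define $f'_t$ in the same way from $\mathcal D'$. For $t<\tau$, set $r_t=0$ and $z_t=\min(2R,2\eta\Delta t/\sqrt K)$. The budgets remaining at time $t$ are $\rho^{(t)}=\sum_{s=t}^{T-1}r_s$ and $\delta^{(t)}=(T-\max(t,\tau))p$. We claim that
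\begin{equation}\label{eq:claim}
f_t(w)-e^{\varepsilon}f'_t(w')\le e^{(\alpha-1)(\rho^{(t)}-\varepsilon)}+\delta^{(t)}
\qquad\text{whenever }\|w-w'\|\le z_t\text{ and }\varepsilon\in\R.
\end{equation}
The theorem is the case $t=0$, $w=w'=w_0$ and $\varepsilon=\rho_\alpha+\frac{\log(1/\delta_p)}{\alpha-1}$.

At $t=T$ we have $w=w'$. If $\varepsilon\ge0$, the left side of~\eqref{eq:claim} is at most $0$. If $\varepsilon<0$, the right side exceeds $1$. So the claim holds at $T$. Assume it at $t+1$, and fix $\varepsilon$ and $w,w'$ with $\|w-w'\|\le z_t$.

\emph{Choosing a shift.} Call $U$ bad if $t\ge\tau$ and~\eqref{eq:pair} fails, and good otherwise. By Lemma~\ref{lem:pair}, $\Pr(U\text{ bad})\le\delta^{(t)}-\delta^{(t+1)}$. For each good $U$ we find $h\in\R^K\times\R^d$ with
\begin{equation}\label{eq:shift}
\frac\alpha2\|h\|^2\le r_t
\qquad\text{and}\qquad
\|F_t(w;U,G)-F'_t(w';U,G+h)\|\le z_{t+1}\quad\text{for every }G.
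\end{equation}
If $t<\tau$, take $h=0$. By~\eqref{eq:clip}, the distance is at most $\min(2R,z_t+2\eta\Delta/\sqrt K)\le z_{t+1}$.

If $t\ge\tau$, then $\psi_U(w)-\psi_U(w')$ has length at most $a_t+z_{t+1}$ by~\eqref{eq:pair} and~\eqref{eq:feas}. Split it as $v+\zeta$ with $\|v\|\le a_t$ and $\|\zeta\|\le z_{t+1}$. Write $\psi_U(w')-\psi'_U(w')=Ub$ as in~\eqref{eq:clip}, and take $h=(b/\sigma_{1,t},\,v/\sigma_{2,t})$. The bounds on $b$ and $v$ give $\frac\alpha2\|h\|^2\le r_t$. Before projection, the two points in~\eqref{eq:shift} differ by $\psi_U(w)-\psi'_U(w')-Ub-v=\zeta$, as required.

\emph{Taking expectations.} Fix a good $U$ and its shift $h$, and let $\Lambda=\langle h,G\rangle+\|h\|^2/2$. Then
\begin{align*}
&\E_G\Big[f_{t+1}\big(F_t(w;U,G)\big)-e^{\varepsilon}f'_{t+1}\big(F'_t(w';U,G)\big)\Big]\\
&\qquad\overset{(a)}{=}\E_G\Big[f_{t+1}\big(F_t(w;U,G)\big)-e^{\varepsilon-\Lambda}f'_{t+1}\big(F'_t(w';U,G+h)\big)\Big]\\
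&\qquad\overset{(b)}{\le}\E_G\,e^{(\alpha-1)(\rho^{(t+1)}-\varepsilon+\Lambda)}+\delta^{(t+1)}
\ \overset{(c)}{\le}\ e^{(\alpha-1)(\rho^{(t)}-\varepsilon)}+\delta^{(t+1)}.
\end{align*}
Step (a) is the first identity in~\eqref{eq:gauss}. Step (b) applies the induction hypothesis for each value of $G$, with $\varepsilon-\Lambda$ in place of $\varepsilon$, to the two points in~\eqref{eq:shift}. Step (c) uses the second identity in~\eqref{eq:gauss} and $\frac\alpha2\|h\|^2\le r_t$. For a bad $U$, the first line is at most $1$. Averaging over $U$ gives~\eqref{eq:claim} at time $t$.
\end{proof}

\paragraph{Further Remarks.}
First, following the shifts forward in time would produce a coupling much like that of \citet{ccl}. The saving is that this process never has to be defined, nor its law compared with another. Each shift is a constant vector at the moment we use it. Negative values of $\varepsilon$ are needed because $\varepsilon-\Lambda$ can take either sign.

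Second, the same argument gives slightly sharper bounds. Appendix~\ref{app:pair} proves~\eqref{eq:pair} with $c_2/\sqrt K$ in place of $c_2$, so this replacement is also valid in~\eqref{eq:feas}. Moreover, the exponential in~\eqref{eq:claim} may be replaced by $\theta_{2\rho^{(t)}/\alpha}(\varepsilon)$, where
\[
\theta_V(\varepsilon)=\E\,(1-e^{\varepsilon-Z})_+,\qquad Z\sim\mathcal N(V/2,V),
\]
is the exact privacy curve of a Gaussian mechanism \citep{bw}. The base case holds because $\theta_0(\varepsilon)=(1-e^\varepsilon)_+$. For step (c), adding independent Gaussians gives $\E\,\theta_V(\varepsilon-\Lambda)=\theta_{V+\|h\|^2}(\varepsilon)$, and $\theta_V$ is nondecreasing in $V$ by Jensen's inequality, since $\E e^{-\Lambda}=1$. Thus Noisy-ZOGD is $(\varepsilon,\theta_{2\rho_\alpha/\alpha}(\varepsilon)+\delta_f)$-DP for every $\varepsilon\ge0$.

Finally, if $w_0\in\mathcal B_R$, one can restrict~\eqref{eq:claim} to $w,w'\in\mathcal B_R$. The assumptions on the losses are then needed only on an open ball containing $\mathcal B_{R+\xi}$. This matters in the strongly convex case, since no function is both Lipschitz and strongly convex on all of $\R^d$.

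\section{Related Works}

\textbf{Hidden-state privacy.} \citet{feldman} introduced PABI through shifted R\'enyi divergences, and the idea of spreading a displacement over many noise additions is theirs. \citet{at} obtained convergent bounds by starting this argument at an intermediate time $\tau$, where the diameter of the domain controls the distance. \citet{balle} recast PABI using explicit couplings, and \citet{bok} used an interpolating process to obtain Gaussian privacy curves. Recently, \citet{da} bounded the hockey-stick divergence between Langevin chains from two starting points by a Gaussian curve. They use an auxiliary trajectory and a lemma on adaptive Gaussian shifts, with uniform continuity bounds on each realized update. The closest work to ours is \citet{ccl}, to whom the algorithm and Theorem~\ref{thm:main} are due. Lemma~\ref{lem:pair} is the content of their Lemmas 3.5 and 3.6.

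\textbf{Direct proofs of privacy.} The devices in our induction have precedents. Shifting the noise of one run to match another is called randomness alignment \citep{lightdp}. Relational invariants that charge bad events to $\delta$ appear in the program logic of \citet{barthe}. Recursions in a real parameter $\varepsilon$ are used for composition by \citet{ddr} and \citet{laplace}. The exponential in~\eqref{eq:claim} is the tail bound of the moments accountant \citep{abadi,mironov}. Comparing expectations from two starting points is also the form of the Harnack inequality of \citet{wang}. Our contribution is the invariant~\eqref{eq:claim}, which handles the distance, the privacy cost and the bad directions in one step.

\textbf{Random projections.} Lemma~\ref{lem:proj} is not new. Chien et al.\ derive it from the Bernstein inequality of \citet{skorski}, whose proof uses a hypergeometric recursion for beta moments. We use the Chernoff calculation of \citet{dg}. The resulting exponent also appears in \citet{duembgen}, and our lower bound on it is a weak form of inequality (5) in \citet{hd}.

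\section*{Impact Statement}
This work is theoretical. A shorter proof should make the privacy guarantee easier to verify for those who rely on it.

\appendix

\section{Conclusion and Future Work}

The hidden-state bound for Noisy-ZOGD follows by backward induction on the DP inequality itself. The induction uses the algorithm only through the one-step property~\eqref{eq:shift}. It would be natural to look for this property in other randomized optimizers, such as sketched gradient methods, whose updates are stable for each fixed pair of points with high probability.

\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

\begin{proof}
Let $s=(1\pm\vartheta)q$ be the threshold in question. We may assume $\|v\|=1$, $\vartheta>0$ and $0<s<1$, since the other cases follow by scaling or are trivial. By rotation invariance, $\|Pv\|^2$ has the law of $N_1/(N_1+N_2)$ for independent $N_1\sim\chi^2_K$ and $N_2\sim\chi^2_{d-K}$.

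Put $\lambda=\frac{s-q}{s(1-s)}$. For either sign, the event in question implies $\lambda((1-s)N_1-sN_2)>0$. Recall that $\E e^{y\chi_k^2/2}=(1-y)^{-k/2}$ for $y<1$. Since $1-\lambda(1-s)=q/s$ and $1+\lambda s=(1-q)/(1-s)$, Markov's inequality bounds the probability by
\[
\E e^{\lambda((1-s)N_1-sN_2)/2}
=\Big(\frac sq\Big)^{K/2}\Big(\frac{1-s}{1-q}\Big)^{(d-K)/2}
=\exp\left(-\frac d2\int_q^s\frac{y-q}{y(1-y)}\,\mathrm dy\right).
\]
Substitute $y=(1\pm\vartheta u)q$ with $u\in[0,1]$, and use $y(1-y)\le q(1-q)+(1-2q)|y-q|$. This gives
\[
\frac d2\int_q^s\frac{y-q}{y(1-y)}\,\mathrm dy
\ \ge\ \frac{\vartheta^2K}{4}\int_0^1\frac{2u\,\mathrm du}{1-q+(1-2q)\vartheta u}
\ \ge\ \frac{\vartheta^2K}{4\big(1-q+\frac23(1-2q)\vartheta\big)},
\]
where the last step is Jensen's inequality for the density $2u$, whose mean is $2/3$. The right side equals $\frac{3\vartheta^2dK}{12(d-K)+8\vartheta(d-2K)}$.
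\end{proof}

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

\begin{proof}
The gradient step $\phi(w)=w-\frac\eta K\nabla L(w)$ is $c$-Lipschitz. Indeed, if $L$ is $C^2$, its Hessian has eigenvalues in $[-M,M]$, $[0,M]$ or $[m,M]$ in the three cases, so $I-\frac\eta K\nabla^2L$ has operator norm at most $c$. The general case follows by mollifying $L$.

Clipping is inactive because the losses are $\Delta$-Lipschitz. By smoothness, the $k$th bracket in the definition of $\psi_U(w)$ is within $M\xi/2$ of $\langle\nabla L(w),u_k\rangle$. Hence $\psi_U(w)$ is within $c_2/(2\sqrt K)$ of
\[
w-\tfrac\eta KP\nabla L(w)=(I-P)w+P\phi(w),\qquad P=UU^\top.
\]
With $A=w-w'$ and $B=\phi(w)-\phi(w')$, it follows that
\[
\|\psi_U(w)-\psi_U(w')\|\le\|(I-P)A+PB\|+c_2/\sqrt K .
\]
The vectors $A$ and $B$ do not depend on $U$, and $\|B\|\le c\|A\|$. Apply the lower tail of Lemma~\ref{lem:proj} to $A$ and the upper tail to $B$. With probability at least $1-p$,
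\begin{align*}
\|(I-P)A+PB\|^2&=\|A\|^2-\|PA\|^2+\|PB\|^2\\
&\le\big(1-(1-\vartheta)q+(1+\vartheta)qc^2\big)\|A\|^2=\bar c_1^{\,2}\|A\|^2.\qedhere
\end{align*}
\end{proof}

\end{document}
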